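\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\stm}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\fin}{\hfill$\square$\medskip}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{How Far Can the Constraint Be Relaxed?\\
Indirect Inference for Nearly Gaussian Stable Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Indirect Inference (I-I) on the index $\alpha$ of a stable law is commonly based on a Student-t auxiliary model whose degrees of freedom are capped, $\nu\le\bar\nu$, because the uncapped procedure behaves badly when $\alpha$ is near 2. We ask how far this constraint can be relaxed. For symmetric stable data of unknown scale, and a cap that diverges with the sample size $T$, the I-I estimator has a Gaussian approximation (censored at 2) along every sequence $\alpha_T\to2$ if and only if $\bar\nu_T=o(T^{1/4})$. The constraint is also a source of efficiency. The asymptotic variance is of order $(2-\alpha)^{1/2}$ without a cap and of order $(2-\alpha)^{2/3}$ under the best cap, which binds and can be chosen from the data. The Kuhn-Tucker and Newton-step versions of I-I, equivalent under standard conditions, have variances that differ here by a factor of up to four. Taking one and a half Newton steps improves the order of the squared error to $(2-\alpha)^{4/5}/T$.
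\end{abstract}

\section{Introduction}

Indirect Inference (I-I), due to Smith (1993), Gourieroux, Monfort and Renault (1993) and Gallant and Tauchen (1996), estimates a structural model by asking it to reproduce the fit of a simpler auxiliary model. When the auxiliary parameters are estimated under inequality constraints, two methods are available:

\noindent(i) Calzolari, Fiorentini and Sentana (2004) (hereafter, CFS) add the Kuhn-Tucker multipliers to the statistics being matched.

\noindent(ii) Frazier and Renault (2020) (hereafter, FR) take a Newton step from the constrained estimator, which gives their feasible unconstrained (hereafter, FUNC) estimator.\footnote{Ketz (2018) uses the same step for inference near a boundary. Fry (2026) treats interactive and high-dimensional constraints.}

FR prove that, when the constraints hold in the population, both methods are asymptotically equivalent to I-I without constraints. One of their applications is the $\alpha$-stable law. Student-type auxiliary models for this law were proposed by Lombardi and Calzolari (2008) and by Garcia, Renault and Veredas (2011) (hereafter, GRV). In the simulations of GRV, the estimated degrees of freedom $\nu$ are unstable and far from Gaussian when $\alpha$ is close to 2, which leads them to impose $\nu\le2$. FR take their Newton step from the same constraint. They call it arbitrary, report that it binds in every replication, and note that their theory would not apply if the pseudo-true value violated it.

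The cap therefore seems to be needed, but nothing singles out the number 2. How high can the cap be raised before Gaussian inference is lost, and is anything gained by raising it? We answer both questions for symmetric stable laws, letting $\Delta=2-\alpha$ drift to zero with the sample size $T$.

Our first contribution is a sharp threshold. The CFS and FR estimators are asymptotically Gaussian all the way to the boundary if and only if the cap is $o(T^{1/4})$. At the threshold a Poisson term appears in the limit. Above it, and in particular without a cap, there are sequences along which the estimator recovers a vanishing fraction of the distance to the Gaussian law.

Our second contribution is an explicit variance formula, which shows that neither the constraint nor the method of handling it is neutral. The unconstrained estimator of $\nu$ concentrates at $\sqrt{6/\Delta}$. The best cap is much lower, of order $\Delta^{-1/3}$, and improves on unconstrained I-I by a factor that diverges as $\Delta\to0$. Under a tighter cap, the FR estimator has one quarter of the variance of the CFS estimator. The reason is that the Newton step cancels half of the noise due to the sample kurtosis. A step of length $3/2$ cancels all of it to first order, and gives a faster rate of convergence.

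The closest theoretical results we know concern other objects. DuMouchel (1983) showed that the Fisher information for $\alpha$ diverges at the boundary. Nagaev and Shkol'nik (1988) showed that it is equivalent to $1/\{4\Delta\log(1/\Delta)\}$, and Matsui (2005) treated skewed laws. Their picture of a Gaussian centre with a power tail of weight $\Delta$ guides our analysis, although our proofs do not use their density expansions. Hjort (1994) studies the Student likelihood near the Gaussian law when the data are themselves Student. Czellar, Frazier and Renault (2022) use false equality constraints in I-I to obtain tractable scores. We know of no earlier limit theory for I-I with $\alpha$ drifting to 2, or for the choice of the cap.

Section two describes the drifting framework and the auxiliary estimators. Section three gives the limit theory for the I-I estimators, Section four applies it to particular caps, and Section five concludes. The proofs are collected in the appendix.

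\section{A Cap on the Auxiliary Degrees of Freedom}

The structural model is the symmetric stable law with characteristic function $\exp(-|\sigma s|^\alpha)$, where $\theta=(\alpha,\sigma)'\in\Theta=[\alpha_0,2]\times(0,\infty)$ for a fixed $\alpha_0\in(0,2)$. The auxiliary model is the Student-t law with parameters $\beta=(\nu,\ell)'$ and log-density
\[
q(y;\beta)=\log B(\nu)-\frac12\log(\nu\ell^2)-\frac{\nu+1}{2}\log\Big(1+\frac{y^2}{\nu\ell^2}\Big),
\qquad B(\nu)=\frac{\Gamma((\nu+1)/2)}{\sqrt\pi\,\Gamma(\nu/2)}.
\]
We write $P_T$ for the sample average and $Q_T(\beta)=P_Tq(\cdot;\beta)$.

\subsection{Parameters Near the Gaussian Boundary}

Two assumptions are maintained throughout.

\stm{Assumption A0} For each $T$, $y_1,\dots,y_T$ are i.i.d.\ with parameters $(\alpha_T,\sigma)'\in\Theta$, and $\Delta_T=2-\alpha_T\to0$.

\stm{Assumption A1} The cap $\bar\nu_T\in(0,\infty]$ is non-random and $\bar\nu_T\to\infty$.\medskip

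Gaussian data ($\Delta_T=0$) and the absence of a cap ($\bar\nu_T=\infty$) are both allowed. The results depend on
\[
\nu_T=\min\big\{\bar\nu_T,\sqrt{6/\Delta_T}\big\},\qquad r_T=\Delta_T\nu_T^2/6\in[0,1].
\]

\subsection{Constrained and Feasible Unconstrained Estimation}

The constrained estimator $\hat\beta^r_T=(\hat\nu^r_T,\hat\ell^r_T)'$ maximizes $Q_T$ over $0<\nu\le\bar\nu_T$ and $\ell>0$. The FUNC estimator is
\[
\widehat\beta_T=(\widehat\nu_T,\widehat\ell_T)'=\hat\beta^r_T-\Big[\frac{\partial^2Q_T(\hat\beta^r_T)}{\partial\beta\partial\beta'}\Big]^{-1}\frac{\partial Q_T(\hat\beta^r_T)}{\partial\beta}.
\]

\stm{Proposition 1} Under \textbf{A0-A1}, if $T/\nu_T^3\to\infty$, both estimators exist with probability tending to one, and
\[
\frac{\hat\nu^r_T}{\nu_T}=1+o_P(1),\qquad \frac{\widehat\nu_T}{\nu_T}=1+\frac{1-r_T}{3-r_T}+o_P(1).
\]
\fin

Thus $\sqrt{6/\Delta}$ is the value that the auxiliary model selects when left free. Near the boundary it exceeds any fixed cap, so the case that FR set aside is the relevant one. Moreover, the Newton step raises $\nu$ by at most a third, however far away the unconstrained optimum lies. We should therefore not expect it to reproduce unconstrained I-I.

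\section{Indirect Inference With and Without a Cap}

\subsection{Score-based Estimators}

We treat the CFS and FR estimators together by allowing a Newton step of length $\gamma\in[0,3/2]$. Define
\[
\psi_\gamma(y)=\frac{\partial q(y;\hat\beta^r_T)}{\partial\beta}+\gamma\,\frac{\partial^2q(y;\hat\beta^r_T)}{\partial\beta\partial\beta'}\big(\widehat\beta_T-\hat\beta^r_T\big),
\]
and let $\hat\alpha_T(\gamma)$ be the first coordinate of any solution $\theta\in\Theta$ of
\begin{equation}\label{ii}
E_\theta\psi_\gamma=P_T\psi_\gamma,
\end{equation}
where $E_\theta$ integrates over $y$ only.\footnote{As in CFS, the expectation is exact, which corresponds to infinitely many simulated paths. Here it reduces to the one-dimensional integrals \eqref{fourier}. The system is just identified, so no weighting matrix is needed.} We set $\hat\alpha_T(\gamma)=2$ if there is no solution or if $\psi_\gamma$ is undefined.

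For $\gamma=0$, \eqref{ii} is the recentred score equation of CFS. For $\gamma=1$ the right-hand side vanishes, and \eqref{ii} is the score-based equation of FR. When the cap does not bind, every $\gamma$ gives the unconstrained estimator of Gallant and Tauchen (1996).

\stm{Theorem 1} Let $0\le\gamma<3/2$. Under \textbf{A0-A1}, suppose that
\begin{equation}\label{cond}
T\big(\nu_T^{-4}+\Delta_T/\nu_T\big)\to\infty .
\end{equation}
Then, with probability tending to one, $\hat\alpha_T(\gamma)=\min\{2,\ \alpha_T+\sqrt{V_T/T}\,Z_T\}$, where $Z_T\to_dN(0,1)$ and
\begin{equation}\label{V}
V_T=\frac{24(1-2c_T)^2\,\nu_T^{-2}+2(1-c_T+c_T^2/3)\,\Delta_T\nu_T}{(1-c_T)^2},\qquad c_T=\gamma\,\frac{1-r_T}{3-r_T}.
\end{equation}
\fin

To interpret \eqref{V}, put $w=y^2/(\nu\ell^2+y^2)$. One of the two equations in \eqref{ii} determines the scale. The other asymptotically matches the mean of
\[
h_c(w)=-\log(1-w)-w-cw^2,\qquad c=c_T .
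\]
In the centre of the sample this function behaves like $(\frac12-c)(y/\ell)^4/\nu^2$, which produces the first term of $V_T$; the number 24 is the asymptotic variance of the Gaussian sample kurtosis. The information about $\alpha$ comes from the observations beyond $\ell\sqrt\nu$. Their number is of order $T\Delta/\nu$, each contributes an amount of order one, and they produce the second term. Condition \eqref{cond} says that the total noise is large compared with one such observation.

\subsection{The Largest Admissible Cap}

Condition \eqref{cond} holds for every sequence $\alpha_T$ when $\bar\nu_T=o(T^{1/4})$. A single sequence shows that no larger cap will do.

\stm{Theorem 2} Let $0\le\gamma<3/2$, $c=\gamma/3$ and $\alpha_T=2-T^{-3/4}$.

\noindent(i) If $\bar\nu_T/T^{1/4}\to\kappa\in(0,\infty)$, then
\[
\frac{2-\hat\alpha_T(\gamma)}{2-\alpha_T}\to_d\max\{X,0\},\qquad
X=\frac{2\kappa}{1-c}\Big\{\frac{\sqrt6\,(1-2c)}{\kappa^2}Z+\sum_jh_c(W_j)\Big\},
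\]
where $Z\sim N(0,1)$ and $\{W_j\}$ is an independent Poisson process on $(0,1)$ with intensity $dx/(2\kappa x^2)$.

\noindent(ii) If $\bar\nu_T/T^{1/4}\to\infty$, which includes the case of no cap, then $2-\hat\alpha_T(\gamma)=O_P(T^{-1/2}/\bar\nu_T+T^{-1})$. Hence $(2-\hat\alpha_T(\gamma))/(2-\alpha_T)\to_P0$.\fin

Say that an estimator $\hat\alpha_T$ is \emph{Gaussian up to the boundary} if, for every sequence satisfying \textbf{A0}, there are constants $s_T>0$ such that
\[
\sup_x\big|\Pr(\hat\alpha_T\le x)-\Pr(\min\{2,\alpha_T+s_TZ\}\le x)\big|\to0 .
\]

\stm{Corollary 1} Let $0\le\gamma<3/2$. Under \textbf{A1}, $\hat\alpha_T(\gamma)$ is Gaussian up to the boundary if and only if $\bar\nu_T=o(T^{1/4})$.\fin

Corollary 1 confirms the view of GRV that some cap is necessary. It also shows that the cap need not be tied to $\nu=2$, the value at which the Student variance becomes infinite.

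\subsection{One and a Half Newton Steps}

When $r_T\to0$, the first term of \eqref{V} vanishes in the limit at $\gamma=3/2$.\footnote{This value refers to the parameterization $(\nu,\ell)$ used by FR.} At this step length the rate of convergence changes.

\stm{Theorem 3} Under \textbf{A0-A1}, if $\bar\nu_T=O(T^{1/4})$ and $\Delta_T\bar\nu_T^3=O(1)$, then
\[
T\{\hat\alpha_T(3/2)-\alpha_T\}^2=O_P\big(\bar\nu_T^{-4}+\Delta_T\bar\nu_T\big).
\]
\fin

The cap $\bar\nu_T=\Delta_T^{-1/5}$ is allowed when $\liminf T^{5/4}\Delta_T>0$, and gives the bound $O_P(\Delta_T^{4/5})$. The cap $\bar\nu_T=T^{1/6}$ requires no knowledge of $\Delta_T$, and estimates it with vanishing relative error whenever $T^{5/6}\Delta_T\to\infty$ and $\Delta_T=O(T^{-1/2})$. This range includes the sequence of Theorem 2. The failure described there is therefore a property of the estimators, and does not reflect a lack of information in the data.

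\section{Illustrative Choices of the Cap}

\subsection{No Cap}
If $\bar\nu_T=\infty$ and $T^{2/3}\Delta_T\to\infty$, Theorem 1 applies with $c_T=0$ and gives $V_T\sim2\sqrt{6\Delta_T}$. Although the auxiliary parameter diverges, the variance for $\alpha$ tends to zero.

\subsection{A Tight Cap}
If $\Delta_T\bar\nu_T^2\to0$, formula \eqref{V} gives
\[
V_T^{CFS}\sim\frac{24}{\bar\nu_T^2}+2\Delta_T\bar\nu_T,\qquad V_T^{FR}\sim\frac{6}{\bar\nu_T^2}+\frac{19}{6}\Delta_T\bar\nu_T .
\]
The ratio $V_T^{FR}/V_T^{CFS}$ tends to $1/4$ if $\Delta_T\bar\nu_T^3\to0$, and to $19/12$ if $\Delta_T\bar\nu_T^3\to\infty$. This does not contradict the equivalence theorem of FR, since the constraint is false in the population.

A fixed cap, such as $\nu\le2$, lies outside \textbf{A1}, but it cannot give a vanishing variance. The matched functions then lie in the span of $w$, $w^2$ and $\log(1-w)$, with $\nu\ell^2$ tending to a positive constant. As $\alpha\to2$ their covariance matrix stays nonsingular, and their means have bounded derivatives by Lemma 1 in the appendix. The usual sandwich variance is thus bounded away from zero.

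\subsection{The Best Cap}
For $0\le\gamma<3/2$ and $c=\gamma/3$, let
\[
a_\gamma=\frac{24(1-2c)^2}{(1-c)^2},\qquad b_\gamma=\frac{2(1-c+c^2/3)}{(1-c)^2},\qquad\Omega_\gamma=\frac32\big(2a_\gamma b_\gamma^2\big)^{1/3}.
\]
Let $\tilde\alpha_T$ be the estimator $\hat\alpha_T(\gamma)$ computed with the cap $T^{1/4}$. Let $\hat\alpha^*_T$ be the same estimator recomputed with the cap $[2a_\gamma/\{b_\gamma(2-\tilde\alpha_T)\}]^{1/3}$.

\stm{Corollary 2} Under \textbf{A0}, suppose that $T^{3/4}\Delta_T\to\infty$. Every cap satisfying \textbf{A1} has $V_T\ge(\Omega_\gamma+o(1))\Delta_T^{2/3}$, and the two-step estimator attains this bound:
\[
\sqrt T\,(2-\hat\alpha_T^*)^{-1/3}(\hat\alpha^*_T-\alpha_T)\to_dN(0,\Omega_\gamma).
\]
\fin

Table 1 summarizes these results. The gain over unconstrained I-I is unbounded, but it grows only like $\Delta^{-1/6}$. The table describes limits, and we make no claim about its accuracy at a given $\alpha$.

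\begin{table}[h]
\centering
\caption{Asymptotic variance of $\sqrt T(\hat\alpha_T-\alpha_T)$ as $\Delta\to0$. For $\gamma=3/2$ the entry bounds the squared error in probability.}
\medskip
\begin{tabular}{lll}
\hline\hline
Estimator & Cap & Variance\\\hline
Unconstrained & none & $4.90\,\Delta^{1/2}$\\
CFS ($\gamma=0$) & $(24/\Delta)^{1/3}$ & $8.65\,\Delta^{2/3}$\\
FR ($\gamma=1$) & $\{72/(19\Delta)\}^{1/3}$ & $7.41\,\Delta^{2/3}$\\
$\gamma=3/2$ & $\Delta^{-1/5}$ & $O_P(\Delta^{4/5})$\\\hline
Inverse Fisher information & & $4\Delta\log(1/\Delta)$\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}

Near the Gaussian boundary, the cap on the Student degrees of freedom acts as a tuning parameter: it decides where the centre of the sample ends and the tail begins. For the CFS and FR estimators it must be $o(T^{1/4})$ for inference to remain Gaussian, and of order $(2-\alpha)^{-1/3}$ for the variance to be smallest. The length of the Newton step is a second tuning parameter, and the value $3/2$ gives a better rate than either existing method.

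We have not treated unknown location and skewness, or finitely many simulated paths. For $\gamma=3/2$ we have proved a rate but no limit law. None of the rates obtained reaches the Fisher bound.

\appendix
\section{Proofs of Main Results}

The estimators of $\nu$ and $\alpha$ are scale invariant, so we take the true $\sigma$ to be $1/\sqrt2$. The data are then $N(0,1)$ when $\alpha_T=2$. We write $E$ for the true expectation, $E_0$ for the $N(0,1)$ expectation, and $D_T=P_T-E$. Put
\[
\eta=\frac1\nu,\quad\tau=\frac1{\nu\ell^2},\quad u=\tau y^2,\quad w=\frac{u}{1+u},\quad L=\log(1+u),\quad g=L-w=\sum_{j\ge2}\frac{w^j}{j}.
\]
A dot denotes $u\,d/du$, so that $\dot w=w-w^2$ and $\dot g=w^2$. For a generic $\theta$, put $\Delta=2-\alpha$ and $\lambda=(\sigma^2\tau)^{\alpha/2}$. Given $\tau$, the pair $(\Delta,\lambda)$ is a reparameterization of $\theta$. The letter $C$ denotes a generic constant.

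\subsection{Population Moments}

\stm{Lemma 1} For $\phi=g$ or $\phi=w^j$, $E_\theta\phi$ is a function $M_\phi(\Delta,\lambda)$, and $M_\phi/\lambda$ extends to a $C^2$ function on $\{\alpha>0,\lambda\in\mathbb R\}$. For $\phi=w,w^2,g$ its values at $\lambda=0$ are $\Gamma(\alpha+1)$, $\Delta\Gamma(\alpha+1)/2$ and $\Delta\Gamma(\alpha)$. Uniformly in $\alpha\in[\alpha_0,2]$ and $0<\lambda\le1$,
\begin{align*}
M_w&=2\lambda-12\lambda^2+O(\Delta\lambda+\lambda^3),\\
M_{w^2}&=\Delta\lambda+12\lambda^2-240\lambda^3+O(\Delta^2\lambda+\Delta\lambda^2+\lambda^4),\\
M_g&=\Delta\lambda+6\lambda^2-80\lambda^3+O(\Delta^2\lambda+\Delta\lambda^2+\lambda^4),\\
M_{w^j}&=\Delta\lambda/(j-1)+(2j-1)!!\,(2\lambda)^j+O(\Delta^2\lambda+\Delta\lambda^2+\lambda^{j+1}),\qquad j\ge2 .
\end{align*}

\begin{proof}
We have $\phi(u)=\int_0^\infty\{1-\cos(s\sqrt u)\}k_\phi(s)\,ds$ with $k_w=e^{-s}$ and $k_g=(2/s-1)e^{-s}$. Since $w^{j+1}=w^j-j^{-1}u\,d(w^j)/du$, integration by parts gives the same representation for every power, with $k_{w^{j+1}}=k_{w^j}+(sk_{w^j})'/(2j)$. Hence
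\begin{equation}\label{fourier}
E_\theta\phi=\int_0^\infty\big(1-e^{-\lambda s^\alpha}\big)k_\phi(s)\,ds=\lambda\int_0^\infty s^\alpha\,\mathcal E(\lambda s^\alpha)\,k_\phi(s)\,ds,
\end{equation}
where $\mathcal E(x)=(1-e^{-x})/x$. Setting $\mathcal E(x)=1-x/2+x^2/6$ for $x\le0$ gives the $C^2$ extension, by dominated convergence.

Let $J_\phi(p)=\int_0^\infty s^pk_\phi(s)\,ds$. Then $J_g(p)=(2-p)\Gamma(p)$, and the recursion gives $J_{w^j}(p)=\Gamma(p+1)\prod_{i=1}^{j-1}\{1-p/(2i)\}$. Taylor's formula in \eqref{fourier} yields
\[
M_\phi=\sum_{i=1}^n(-1)^{i+1}J_\phi(i\alpha)\lambda^i/i!+O(\lambda^{n+1}).
\]
The expansions follow on expanding each coefficient at $\alpha=2$. For the last one, $J_{w^j}(\alpha)=\Delta/(j-1)+O(\Delta^2)$, $J_{w^j}(i\alpha)=O(\Delta)$ for $1<i<j$, and $J_{w^j}(2j)=(-1)^{j-1}(2j)!$.
\end{proof}

\stm{Lemma 2} Let $k\ge2$ be an integer, and let $\chi$ be continuous on $[0,1)$ with $|\chi(w)|\le C(1+L)^n$ for some $n$. Uniformly in $\alpha\in[\alpha_0,2]$, $0<\lambda\le1$ and $z\ge1$,
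\[
\Pr\nolimits_\theta(u>z)\le C(\lambda^k+\Delta\lambda)z^{-\alpha/2},\qquad E_\theta|w^k\chi(w)|\le C(\lambda^k+\Delta\lambda).
\]
As $(\Delta,\lambda)\to(0,0)$,
\[
E_\theta[w^k\chi(w)]=\chi(0)(2k-1)!!\,(2\lambda)^k+\Delta\lambda\int_0^1x^{k-2}\chi(x)\,dx+o(\lambda^k+\Delta\lambda).
\]

\begin{proof}
Dividing $u$ by $z$ multiplies $\lambda$ by $z^{-\alpha/2}$. Markov's inequality thus gives $\Pr_\theta(u>z)\le2^kM_{w^k}(\Delta,\lambda z^{-\alpha/2})$, and the first bound follows from Lemma 1. Summing this bound over the intervals $(2^iz,2^{i+1}z]$ shows that $\{u>z\}$ contributes at most $\epsilon(z)(\lambda^k+\Delta\lambda)$ to $E_\theta|w^k\chi|$, with $\epsilon(z)\to0$ as $z\to\infty$. On $\{u\le z\}$ the function $\chi$ is bounded, which gives the second bound. The expansion holds for polynomial $\chi$ by Lemma 1. It extends to $C[0,1]$ by uniform approximation, and to the stated class by the tail estimate just obtained.
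\end{proof}

For $\mathbf c=(c_1,c_2)\in\mathcal C=[-4/5,4/5]^2$, put
\[
\phi_1=w+c_1w^2,\qquad\phi_2=g-c_2w^2,\qquad\Psi_{\mathbf c}(\Delta,\lambda)=\big(M_{\phi_1},\,M_{\phi_2}/M_{\phi_1}\big).
\]
The next lemma inverts this map and excludes distant roots.

\stm{Lemma 3} There are a ball $\mathcal B$ centred at the origin and functions $F_{\mathbf c}$ on $\mathcal B$ such that, uniformly in $\mathbf c\in\mathcal C$:

\noindent(i) $F_{\mathbf c}(\Psi_{\mathbf c}(\Delta,\lambda))=\Delta$ near the origin, and $\nabla F_{\mathbf c}(z)=(1-c_2)^{-1}\big(-3(1-2c_2),\,2\big)'+O(\|z\|)$.

\noindent(ii) For $z\in\mathcal B$ with $z_1>0$, the equation $\Psi_{\mathbf c}(\Delta,\lambda)=z$ has a solution with $\alpha\in[\alpha_0,2]$ and $\lambda>0$ if and only if $F_{\mathbf c}(z)\ge0$. Any such solution has $\Delta=F_{\mathbf c}(z)$.

\begin{proof}
By Lemma 1, $\Psi_{\mathbf c}$ extends to a map that is $C^2$ near the origin, uniformly in $\mathbf c$, and vanishes there. The rows of its Jacobian at the origin are $(0,2)$ and $((1-c_2)/2,\,3(1-2c_2))$. The determinant is at least $1/5$ in absolute value, so the inverse function theorem applies on neighbourhoods independent of $\mathbf c$. Let $F_{\mathbf c}$ be the first component of the inverse. This gives (i).

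The local solution has $\lambda>0$ when $z_1>0$, because $M_{\phi_1}/\lambda$ is close to 2. It remains to show that every admissible solution is close to the origin when $z$ is small. Since $\phi_1\ge w/5$, restricting \eqref{fourier} to $s\ge1$ gives $z_1\ge(1-e^{-\lambda})/(5e)$, so $\lambda$ is small. By Lemma 1,
\[
z_2=\Delta\,\frac{1/\alpha-c_2/2}{1+c_1\Delta/2}+O(\lambda)\ge\frac{\Delta}{18}-C\lambda,
\]
so $\Delta$ is small too.
\end{proof}

\subsection{The Auxiliary Criterion}

Let $A(\nu)=2B'(\nu)/B(\nu)=\int_0^\infty e^{-\nu s}\{1+\tanh(s/2)\}\,ds$. Since $\tanh(s/2)=s/2+O(s^3)$, we have $A=\eta+\eta^2/2+O(\eta^4)$ and $\nu A'=-\eta-\eta^2+O(\eta^4)$. Differentiation gives
\begin{equation}\label{der}
\begin{gathered}
2q_\nu=A-\eta-g+\eta w,\qquad\ell q_\ell=(\nu+1)w-1,\qquad2\nu q_{\nu\nu}=\nu A'+\eta-2\eta w+(1+\eta)w^2,\\
\nu\ell q_{\nu\ell}=(\nu+1)w^2-w,\qquad\ell^2q_{\ell\ell}=1-(\nu+1)(3w-2w^2).
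\end{gathered}
\end{equation}
Put $m(\tau)=P_Tw$. For given $\nu$, the criterion is maximized in $\ell$ at the unique solution of $m(\tau)=1/(\nu+1)$. Almost surely, this makes $\tau$ a decreasing bijective function of $\nu\in(0,\infty)$. Define
\[
S(\tau)=P_Tg-G(m),\qquad K(\tau)=P_Tw^2-3m^2,
\]
where $G(m)=A(1/m-1)-m=\frac32m^2+2m^3+O(m^4)$ for $m$ bounded away from 1. By \eqref{der}, the derivative in $\nu$ of the profiled criterion is $-S/2$. Writing $\hat\tau$ for the value of $\tau$ at $\hat\beta^r_T$, we obtain the Kuhn-Tucker condition
\begin{equation}\label{KT}
S(\hat\tau)\le0,\quad\text{with equality unless }\hat\nu^r_T=\bar\nu_T .
\end{equation}

\stm{Lemma 4} (i) For $\phi\in\{w,\,w^2,\,g,\,g-w^2/2\}$ and $0<a<b$,
\[
E\sup_{a\le\tau\le b}|D_T\phi(\tau)-D_T\phi(b)|\le3\log(b/a)\{E\phi(b)^2/T\}^{1/2}.
\]
(ii) Let $R(\tau)=\tau|D_Tw|+|D_Tw^2|+|D_Tg|$. If $t_T\to0$, $Tt_T^3\to\infty$ and $\Delta_T=O(t_T^2)$, then, uniformly in $\tau\in[t_T,1]$, we have $R=o_P(\tau^3)$, $m=\tau+O_P(\tau^2)$ and
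\[
S=\tfrac12\Delta_T\tau-3\tau^3+O_P(\tau^4+R),\qquad K=\tfrac12\Delta_T\tau-12\tau^3+O_P(\tau^4+R).
\]

\begin{proof}
Each $\phi$ satisfies $0\le\dot\phi\le3\phi$. The supremum in (i) is at most $\int_a^b|D_T\dot\phi|\,d\tau/\tau$, and $E|D_T\dot\phi|\le3\{E\phi(b)^2/T\}^{1/2}$ for $\tau\le b$.

In (ii), $\Delta_T\le C\tau^2$, so the true $\lambda$ equals $(\tau/2)^{1-\Delta_T/2}=\tau/2+O(\tau^2)$. Lemma 2 gives $\tau^2Ew^2+Ew^4+Eg^2\le C(\tau^4+\Delta_T\tau)$. By (i), for $t_T\le b\le1$,
\begin{equation}\label{block}
E\sup_{b/2\le\tau\le b}R(\tau)\le C\{(b^4+\Delta_Tb)/T\}^{1/2}\le Cb^3(Tb^3)^{-1/2}.
\end{equation}
Summing over $b=2^{-i}\ge t_T$ gives $E\sup R/\tau^3\le C(Tt_T^3)^{-1/2}\to0$. By Lemma 1,
\[
M_g-\tfrac32M_w^2-2M_w^3=\Delta_T\lambda-24\lambda^3+O(\tau^4),\qquad M_{w^2}-3M_w^2=\Delta_T\lambda-96\lambda^3+O(\tau^4).
\]
The expansions follow, since $m=M_w+D_Tw$ and $m(\tau)\le m(1)\to_PE_0w(1)<1$.
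\end{proof}

\stm{Lemma 5} Under \textbf{A0-A1}, $\hat\nu^r_T\to_P\infty$ and $\hat\tau\to_P0$. A maximizer exists almost surely when $\bar\nu_T<\infty$. When there is none, we put $\hat\nu_T^r=\infty$ and $\hat\tau=0$.

\begin{proof}
We have $Q_T(\beta)\le\log B(\nu)-P_T\log|y|$, and $B(\nu)\to0$ as $\nu\to0$. This gives existence under a finite cap. The stable densities are uniformly bounded, so $P_T\log^+(1/|y|)=O_P(1)$, and $\hat\nu_T^r$ is bounded away from zero in probability.

By Lemmas 1 and 2, $P_TL\to_PE_0L$ and $P_Tw\to_PE_0w$ for each $\tau$; for the variance when $\tau>1$, use $L(\tau)\le\tau L(1)$. Monotonicity in $\tau$ makes the convergence locally uniform. For $\nu$ in a compact subset of $(0,\infty)$, the profiled $\tau$ therefore stays in a compact set, and on these sets $Q_T$ converges uniformly to $E_0q$. No Student law is Gaussian, so the maximum of $E_0q$ there is strictly below the expected Gaussian log-density. The latter is the limit of $E_0q(\cdot;\nu,1)$ as $\nu\to\infty$, and each fixed $\nu$ is eventually admissible. Hence $\hat\nu^r_T\to_P\infty$. Then $m(\hat\tau)\to_P0$, which forces $\hat\tau\to_P0$.
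\end{proof}

We next compute the Newton step, written $\widehat\beta_T-\hat\beta^r_T=(\nu d_1,\ell d_2)'$, with all quantities evaluated at $\hat\beta^r_T$. By \eqref{der} and $m=1/(\nu+1)$,
\[
\ell^2Q_{\ell\ell}=-2+6m+\frac{2K}m,\qquad\nu\ell Q_{\nu\ell}=2m+\frac Km,\qquad\nu^2Q_{\nu\nu}=\frac\nu2\{(1+\eta)K-\eta^3+O(\eta^4)\}.
\]
Suppose that $\eta\to0$ and $K=O(\eta^2)$. The Schur complement of $\ell^2Q_{\ell\ell}$ is then $\frac\nu2\{K+3\eta^3+O(\eta^4+\eta|K|)\}$. Since $Q_\nu=-S/2$ and $Q_\ell=0$, whenever this complement is nonzero we have
\begin{equation}\label{step}
d_1=\frac{S}{K+3\eta^3+O(\eta^4+\eta|K|)},\qquad d_2=O(\eta|d_1|).
\end{equation}
Again by \eqref{der}, the two components of $\psi_\gamma$ are, up to nonzero factors and additive constants,
\[
(1-\gamma md_1-3\gamma d_2)w+\gamma(d_1+2d_2)w^2,\qquad g-\eta(1-2\gamma d_1-2\gamma d_2)w-\gamma(1+\eta)(d_1+2d_2)w^2.
\]
Suppose that $d_1=O(1)$. Normalize the first function and use it to eliminate $w$ from the second. Then \eqref{ii} is equivalent to $E_\theta\phi_i=P_T\phi_i$, $i=1,2$, at $\tau=\hat\tau$, with coefficients
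\begin{equation}\label{chat}
\hat c_1=\gamma d_1+O(\eta),\qquad\hat c_2=\gamma d_1+O(\eta).
\end{equation}
Put $\hat z=(P_T\phi_1,P_T\phi_2/P_T\phi_1)$. Whenever $\hat{\mathbf c}\in\mathcal C$ and $\hat z\in\mathcal B$, Lemma 3(ii) gives
\begin{equation}\label{rep}
2-\hat\alpha_T(\gamma)=\max\{F_{\hat{\mathbf c}}(\hat z),0\}.
\end{equation}

\subsection{Limit Theory}

Put $\tau_T=1/\nu_T$, so that $\Delta_T=6r_T\tau_T^2$. Arguing along subsequences, we may assume that $r_T\to r$.

\begin{proof}[Proof of Proposition 1]
Apply Lemma 4(ii) with $t_T=\tau_T/3$. We first show that, with probability tending to one, a maximizer exists and $\hat\tau\ge t_T$. If $r<1$, then eventually $\bar\nu_T=\nu_T$, and the claim follows from $m(\hat\tau)\ge1/(\nu_T+1)>m(t_T)$.

If $r=1$, then $K(t_T)=(15+o_P(1))t_T^3$. The ratio $K/m^2$ is nonincreasing in $\tau$, because the Cauchy-Schwarz inequality gives
\[
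\frac{d}{d\log\tau}\log\frac{P_Tw^2}{(P_Tw)^2}=2\Big(\frac{P_Tw^2}{P_Tw}-\frac{P_Tw^3}{P_Tw^2}\Big)\le0 .
\]
Since $g\ge w^2/2$, it follows that, simultaneously for all $\tau\le t_T$,
\[
S/m^2\ge K/(2m^2)-2m-Cm^2\ge(11/2+o_P(1))\,t_T>0 .
\]
The profiled criterion is thus strictly decreasing in $\nu$ on this range, which proves the claim.

Lemmas 4(ii) and 5 now give $\hat\nu^r_T\hat\tau\to_P1$ and $S(\hat\tau)/(3\hat\tau^3)=\Delta_T(\hat\nu^r_T)^2/6-1+o_P(1)$. By \eqref{KT},
\[
\hat\nu^r_T/\nu_T=\max\big\{\hat\nu^r_T/\bar\nu_T,\ \hat\nu^r_T\sqrt{\Delta_T/6}\big\}\to_P1 .
\]
Consequently $S(\hat\tau)=(3r-3+o_P(1))\tau_T^3$ and $K(\hat\tau)=(3r-12+o_P(1))\tau_T^3$. The Schur complement is nonzero with probability tending to one, and \eqref{step} gives $d_1\to_P(1-r)/(3-r)$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Condition \eqref{cond} implies $T\tau_T^3\to\infty$. Steps (i) and (ii) use only this weaker condition, and they allow $\gamma=3/2$.

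(i) \emph{Linearization.} By \eqref{chat}, $\hat c_1$ and $\hat c_2$ converge in probability to $c=\gamma(1-r)/(3-r)\in[0,1/2]$. Let $z^0=\Psi_{\hat{\mathbf c}}(\Delta_T,(\hat\tau/2)^{\alpha_T/2})$. By Lemmas 1 and 4, $z^0$ and $\hat z$ are $O_P(\tau_T)$. Hence, with probability tending to one, \eqref{rep} holds and $F_{\hat{\mathbf c}}(z^0)=\Delta_T$. The same lemmas give $\hat z_1=\hat\tau+O_P(\tau_T^2)$ and $z^0_2=\frac32(1-2\hat c_2)\hat\tau+O_P(\tau_T^2)$. Also, exactly,
\[
\hat z-z^0=\big(D_T\phi_1,\ (D_T\phi_2-z_2^0D_T\phi_1)/\hat z_1\big).
\]
The mean value theorem and Lemma 3(i) yield
\begin{equation}\label{master}
F_{\hat{\mathbf c}}(\hat z)-\Delta_T=\frac{2}{(1-\hat c_2)\hat\tau}\Big\{[1+O_P(\tau_T)]D_T\phi_2-[3(1-2\hat c_2)+O_P(\tau_T)]\,\hat\tau D_T\phi_1\Big\}.
\end{equation}
Let $v_T^2=\tau_T^4+\Delta_T\tau_T$. By \eqref{block}, $R(\hat\tau)=O_P(v_T/\sqrt T)$. Since $\hat\tau/\tau_T\to_P1$, Lemma 4(i) shows that replacing $\hat\tau$ by $\tau_T$ changes $\tau D_Tw$, $D_Tw^2$ and $D_Tg$ by $o_P(v_T/\sqrt T)$. Put $p=\frac12-c$, and let $\xi=h_c(w)-6p\tau_Tw$, evaluated at $\tau=\tau_T$. Then
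\begin{equation}\label{lin}
F_{\hat{\mathbf c}}(\hat z)-\Delta_T=\frac{2}{(1-c)\tau_T}\big\{D_T\xi+o_P(v_T/\sqrt T)\big\}.
\end{equation}

(ii) \emph{Variance.} We have $h_0'(x)=x/(1-x)$ and $\int_0^1h_0=1/2$. Integration by parts, with $-(1-x)/x$ as the primitive of $x^{-2}$, gives $\int_0^1h_0x^{-2}dx=\int_0^1h_0^2x^{-2}dx=1$. Therefore
\begin{equation}\label{ints}
\int_0^1h_c(x)x^{-2}dx=1-c,\qquad\int_0^1h_c(x)^2x^{-2}dx=1-c+c^2/3 .
\end{equation}
By Lemmas 1 and 2, up to errors $o(v_T^2)$,
\[
Eh_c^2=105p^2\tau_T^4+\tfrac12(1-c+c^2/3)\Delta_T\tau_T,\quad\tau_TE[h_cw]=15p\tau_T^4,\quad\tau_T^2Ew^2=3\tau_T^4,\quad(E\xi)^2=9p^2\tau_T^4 .
\]
Since $105-180+108-9=24$,
\begin{equation}\label{var}
\Var\xi=6(1-2c)^2\tau_T^4+\tfrac12(1-c+c^2/3)\Delta_T\tau_T+o(v_T^2).
\end{equation}

(iii) \emph{Normality.} For $\gamma<3/2$ we have $c<1/2$. Thus $\Var\xi$ is of exact order $v_T^2$, and $4\Var\xi/\{(1-c)\tau_T\}^2\sim V_T$. By Lemma 2, $E\xi^4\le Cv_T^2$. The Lyapunov ratio is therefore $O(1/(Tv_T^2))$, which tends to zero by \eqref{cond}. The result follows from \eqref{rep} and \eqref{lin}.
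\end{proof}

\begin{proof}[Proof of Theorem 2]
(i) Here $\nu_T=\bar\nu_T$ eventually, $r=0$ and $T\tau_T^3\to\infty$, so \eqref{rep}, \eqref{lin} and \eqref{var} apply. Also $T\tau_T^4\to\kappa^{-4}$ and $T\Delta_T\tau_T/2\to\mu=1/(2\kappa)$, so $Tv_T^2$ is bounded. With $\tilde\xi=\xi-E\xi$,
\[
\frac{F_{\hat{\mathbf c}}(\hat z)}{\Delta_T}=1+\frac1{(1-c)\mu}\sum_{t=1}^T\tilde\xi(y_t)+o_P(1).
\]
Let $\rho(x)=e^{ix}-1-ix+x^2/2$, for which $|\rho(x)|\le|x|^3/6$ and $|\rho'(x)|\le x^2/2$. Fix $s\in\mathbb R$. Since $|\tilde\xi-h_c|\le C\tau_T$,
\[
TE|\rho(s\tilde\xi)-\rho(sh_c)|\le CT\tau_TE(\tilde\xi^2+h_c^2)\to0 .
\]
Lemma 2, with $k=4$ and $\chi=\rho(sh_c)/w^4$, gives $TE\rho(sh_c)\to\mu\int_0^1\rho(sh_c)x^{-2}dx$, because $\chi(0)=0$. Together with \eqref{ints} and \eqref{var}, this yields
\[
T\big(Ee^{is\tilde\xi}-1\big)\to-3(1-2c)^2\kappa^{-4}s^2+\mu\int_0^1\big(e^{ish_c}-1-ish_c\big)x^{-2}dx .
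\]
Hence $\sum_t\tilde\xi(y_t)\to_d\sqrt6(1-2c)\kappa^{-2}Z+\sum_jh_c(W_j)-\mu(1-c)$, which proves (i).

(ii) Put $t=T^{-1/4}$, so that $\Delta_T=t^3$. We work on the event that a maximizer exists, since otherwise $\hat\alpha_T(\gamma)=2$. On $\{\hat\tau\ge t\}$, Lemmas 4(ii) and 5 give $S(\hat\tau)=(-3+o_P(1))\hat\tau^3$ and $\hat\nu_T^r\le(1+o_P(1))/t<\bar\nu_T$, contrary to \eqref{KT}. Thus $\hat\tau<t$ with probability tending to one.

Below $t$ we use ordinary sample moments. At $\tau=t$ we have $\lambda=t/2+O(t^3)$, and Lemma 1 with Chebyshev's inequality gives
\[
P_Tw=t-3t^2+O_P(t^3),\quad P_Tw^2=3t^2-30t^3+O_P(t^4),\quad P_Tw^3=15t^3+O_P(t^4),\quad P_Tw^4=O_P(t^4).
\]
The tail bound of Lemma 2, with $k=4$, shows that the sample maximum of $u$ is $O_P(1)$. Since $u=w(1+u)$, we get $P_Tu^4=O_P(t^4)$. For all $u\ge0$,
\begin{equation}\label{tay}
|w-u+u^2|\le u^3,\quad|w^2-u^2+2u^3|\le3u^4,\quad|w^3-u^3|\le3u^4,\quad|g-\tfrac12u^2+\tfrac23u^3|\le u^4 .
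\end{equation}
We deduce, successively,
\[
P_Ty^8=O_P(1),\quad P_Ty^6=15+O_P(t),\quad P_Ty^4=3+O_P(t^2),\quad P_Ty^2=1+O_P(t^2).
\]
Using \eqref{tay} again, uniformly in $0<\tau\le t$,
\begin{equation}\label{gauss}
(P_T-E_0)w=O_P(\tau t^2),\qquad|(P_T-E_0)w^2|+|(P_T-E_0)g|=O_P(\tau^2t^2),
\end{equation}
and $P_T(2g-w^2)=(10+o_P(1))\tau^3$. With Lemma 1 at $\Delta=0$, it follows that $m=(1+o_P(1))\tau$ and
\[
S=-3\tau^3+O_P(\tau^2t^2),\qquad K=2S-P_T(2g-w^2)+4m^3+O(m^4)=2S-(6+o_P(1))\tau^3 .
\]
By \eqref{KT}, either the cap binds or $S(\hat\tau)=0$. Hence $\hat\tau=O_P(1/\bar\nu_T+t^2)$. Since $S(\hat\tau)\le0$, formula \eqref{step} becomes
\[
d_1=\frac{|S|}{(2+o_P(1))|S|+(3+o_P(1))\hat\tau^3}\in\big[0,\tfrac12+o_P(1)\big].
\]
So $\hat{\mathbf c}\in\mathcal C$ with probability tending to one. By \eqref{gauss}, $\hat z-\Psi_{\hat{\mathbf c}}(0,\hat\tau/2)=O_P(\hat\tau t^2)$, and $F_{\hat{\mathbf c}}$ vanishes at $\Psi_{\hat{\mathbf c}}(0,\hat\tau/2)$. Lemma 3(i) and \eqref{rep} give $2-\hat\alpha_T(\gamma)=O_P(\hat\tau t^2)$, as required.
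\end{proof}

\begin{proof}[Proof of Corollary 1]
If $\bar\nu_T=o(T^{1/4})$, then \eqref{cond} holds along every sequence, and Theorem 1 with P\'olya's theorem gives the property. Otherwise, take $\alpha_T=2-T^{-3/4}$ and a subsequence along which $\bar\nu_T/T^{1/4}\to\kappa\in(0,\infty]$. Suppose that the property holds. If $\kappa=\infty$, Theorem 2(ii) gives $\Pr(\hat\alpha_T\le\alpha_T)\to0$, whereas the property requires the limit $1/2$.

If $\kappa<\infty$, pass to a further subsequence with $\Delta_T/s_T\to a\in[0,\infty]$. Theorem 2(i) then gives $\Pr(X\ge x)=\Pr(Z\ge a(x-1))$ for all $x>1$. Since $X$ is finite, $a>0$, so the upper tail of $X$ is at most Gaussian. However, $h_c\ge\max\{0,L-2\}$, so some $h_c(W_j)$ exceeds $x$ with probability at least $1-\exp(-\mu e^{-x-2})$. The upper tail of $X$ is therefore at least exponential, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem 3]
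The assumptions give $\nu_T=\bar\nu_T$ eventually, $T\tau_T^3\to\infty$, $\Delta_T=O(\tau_T^3)$ and $T^{-1/2}=O(\tau_T^2)$. By \eqref{block}, $R(\hat\tau)=O_P(\tau_T^2/\sqrt T)=O_P(\tau_T^4)$. Lemma 4(ii) gives, at $\hat\beta_T^r$,
\[
S=-3\hat\tau^3+O_P(\tau_T^4),\qquad K=-12\hat\tau^3+O_P(\tau_T^4),\qquad\eta=\hat\tau+O_P(\tau_T^2).
\]
By \eqref{step} and \eqref{chat}, $d_1=\frac13+O_P(\tau_T)$ and $\hat c_2=\frac12+O_P(\tau_T)$. The expression in braces in \eqref{master} is therefore
\[
[1+o_P(1)]\,D_T(g-w^2/2)+O_P(\tau_TR(\hat\tau)).
\]
Lemma 2 with $k=6$ gives $E(g-w^2/2)^2\le C(\tau_T^6+\Delta_T\tau_T)$ at $\tau=2\tau_T$. By Lemma 4(i), the displayed expression is $O_P(\{(\tau_T^6+\Delta_T\tau_T)/T\}^{1/2})$. The result follows, since \eqref{rep} gives $|\hat\alpha_T(3/2)-\alpha_T|\le|F_{\hat{\mathbf c}}(\hat z)-\Delta_T|$.
\end{proof}

\begin{proof}[Proof of Corollary 2]
If $r>0$, $V_T$ is of order $\Delta_T^{1/2}$, which dominates $\Delta_T^{2/3}$. If $r=0$, then $V_T\sim a_\gamma\nu_T^{-2}+b_\gamma\Delta_T\nu_T$. The minimum of this expression over $\nu_T$ is $\Omega_\gamma\Delta_T^{2/3}$, attained at $\nu_T^*=\{2a_\gamma/(b_\gamma\Delta_T)\}^{1/3}$.

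For the cap $T^{1/4}$, \eqref{cond} holds because $T\Delta_T/\nu_T\ge T^{3/4}\Delta_T$. Moreover $V_T\le C(T^{-1/2}+\Delta_TT^{1/4})=o(T\Delta_T^2)$. Thus $(2-\tilde\alpha_T)/\Delta_T\to_P1$, and the second cap is $(1+o_P(1))\nu_T^*$.

The cap enters the preceding proofs only through the admissible range of $\nu$ and through \eqref{KT}, while Lemma 4 is uniform in $\tau$. Lemma 5, Proposition 1 and Theorem 1 therefore remain valid when a cap is multiplied by $1+o_P(1)$. For the cap $\nu_T^*$, the quantity in \eqref{cond} is of order $T\Delta_T^{4/3}\to\infty$, and $V_T=o(T\Delta_T^2)$. Hence censoring has vanishing probability and $(2-\hat\alpha^*_T)/\Delta_T\to_P1$. Theorem 1 gives the stated limit.
\end{proof}

\section*{References}
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Calzolari, G., G. Fiorentini and E. Sentana (2004). Constrained indirect estimation. \emph{Review of Economic Studies} 71.

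Czellar, V., D. T. Frazier and E. Renault (2022). Approximate maximum likelihood for complex structural models. \emph{Journal of Econometrics} 231. arXiv:2006.10245.

DuMouchel, W. H. (1983). Estimating the stable index $\alpha$ in order to measure tail thickness: a critique. \emph{Annals of Statistics} 11.

Frazier, D. T. and E. Renault (2020). Indirect inference with(out) constraints. \emph{Quantitative Economics} 11. arXiv:1607.06163.

Fry, J. (2026). Uniformly valid inference under interactive and high-dimensional constraints. arXiv:2608.22002.

Gallant, A. R. and G. Tauchen (1996). Which moments to match? \emph{Econometric Theory} 12.

Garcia, R., E. Renault and D. Veredas (2011). Estimation of stable distributions by indirect inference. \emph{Journal of Econometrics} 161.

Gourieroux, C., A. Monfort and E. Renault (1993). Indirect inference. \emph{Journal of Applied Econometrics} 8.

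Hjort, N. L. (1994). The exact amount of t-ness that the normal model can tolerate. \emph{Journal of the American Statistical Association} 89. arXiv:2603.26862.

Ketz, P. (2018). Subvector inference when the true parameter vector may be near or at the boundary. \emph{Journal of Econometrics} 207.

Lombardi, M. J. and G. Calzolari (2008). Indirect estimation of $\alpha$-stable distributions and processes. \emph{Econometrics Journal} 11.

Matsui, M. (2005). Fisher information matrix of general stable distributions close to the normal distribution. arXiv:math/0502559.

Nagaev, A. V. and S. M. Shkol'nik (1988). Some properties of symmetric stable distributions close to the normal distribution. \emph{Theory of Probability and Its Applications} 33.

Smith, A. A. (1993). Estimating nonlinear time-series models using simulated vector autoregressions. \emph{Journal of Applied Econometrics} 8.

\end{document}
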